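# A Second-Moment Analysis of Posterior Sampling for Reinforcement Learning on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Directed Acyclic Markov Decision Process (DAMDP), the nodes of a graph share a few local reward and transition functions. Robert, Faisal and Pike-Burke (2025) used confidence sets to bound the Bayesian regret of posterior sampling in terms of the sizes of these functions. We give a shorter, more elementary proof of their theorem, for arbitrary correlated priors. It consists of one coupling, the formula for the variance of an average, and the Cauchy–Schwarz inequality. It needs no confidence sets, exponential tail bounds or Bellman error decomposition. The theorem therefore holds even when the reward noise has only bounded variance. Under the original sub-Gaussian assumption, the same argument also removes every logarithmic factor.

## 1 Introduction

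Posterior sampling explores an unknown Markov Decision Process (MDP) by drawing a model from the posterior and following that model's optimal policy for one episode. When the environment is a network of similar components, such as the turbines of a wind farm, each episode gives many observations of the same local dynamics. Robert et al. (2025) introduced DAMDPs to describe such environments, together with the posterior sampling algorithm PSGRL. Their main result, Theorem 5.1, bounds its regret in terms of the local state and action spaces, which can be exponentially smaller than the full ones.

Their proof follows the standard route of Osband et al. (2013) and Osband & Van Roy (2014). The agent might steer towards the places where its sampled model is least accurate. The standard proof guards against this by showing that all local estimates are accurate simultaneously, with high probability.

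This paper shows that simultaneous accuracy is unnecessary. A local error matters only to the extent that the policy reaches it in *both* the true model and the sampled model. We may therefore weight the error by either model's visit count. With the right choice of weights, a second moment controls each term.

**Contribution:** We prove Theorem 5.1 of Robert et al. (2025) with explicit constants and a weaker noise assumption (Theorem 4.1). The complete proof is in Appendices B and C and uses no result from their paper. A short addition, which the main proof does not need, removes the logarithm (Proposition 4.2).

## 2 Background

We recall the setting of Robert et al. (2025), in a notation that treats rewards and transitions alike. Throughout, $a\wedge b=\min\{a,b\}$ and $\|\cdot\|$ is the Euclidean norm.

### 2.1 Directed Acyclic Markov Decision Processes

Let $G$ be a known directed graph with $m$ nodes arranged in $H$ layers, whose edges go from one layer to the next. An episode visits the layers in order. Each node has an *atomic state* in a set $\mathcal X$ of size $X$, and takes an *atomic action* in one of the finite sets $\mathcal Y_1,\dots,\mathcal Y_{U_r}$. Write $Y_j=|\mathcal Y_j|$ and $\bar Y=\max_jY_j$. A policy $\mu$ chooses the actions of each layer as a function of that layer's states. A model $M$ specifies the following.

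**Rewards:** There are $m_r^j$ nodes with action set $\mathcal Y_j$. At such a node, state $x$ and action $y$ give the observed reward $r^j(x,y)+\eta$. The noise terms $\eta$ are i.i.d. given the model. As in Robert et al. (2025), the mean rewards of a layer always sum to a number in $[0,1]$. They take $\eta$ to be 1-sub-Gaussian. We assume only that it has mean zero and variance at most one.

**Transitions:** The first layer is drawn from a distribution $\rho$ common to all models. The other nodes fall into $U_\tau$ classes. Class $i$ contains $m_\tau^i$ nodes, each with $d_i$ parents and the same list of parental action sets. Given the past, the states of a layer are drawn independently. A node of class $i$ draws its state from $p^i(\cdot\mid z)$, where $z$ lists the states and actions of its parents. (An unknown initial distribution is covered by giving each first-layer node a class with $d_i=0$.)

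### 2.2 Contexts and observations

A *context* $c$ is either a reward input $(j,x,y)$ or a transition input $(i,z)$. Reward class $j$ has $XY_j$ contexts, and transition class $i$ has at most $(X\bar Y)^{d_i}$.

In an episode, each node *uses* one reward context and, outside the first layer, one transition context. We order the uses layer by layer, with transitions before rewards and nodes in a fixed order. Let $n(c)\le m$ be the number of uses of $c$ in the episode.

Each use returns an observation $\xi\in\mathbb R^{X_c}$. For a reward context, $X_c=1$ and $\xi$ is the noisy reward. For a transition context, $X_c=X$ and $\xi$ is the indicator vector of the new state. The mean of $\xi$ in model $M$, which is $r^j(x,y)$ or $p^i(\cdot\mid z)$, is denoted by $\theta_c(M)$. In both cases
$$
\mathbb E\|\xi-\theta_c(M)\|^2\le1, \tag{1}
$$
since for a transition the left side equals $1-\|\theta_c(M)\|^2$. We measure errors with the truncated metric
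$$
\delta(\theta,\theta')=1\wedge\|\theta-\theta'\|.
$$

### 2.3 Learning in a DAMDP

Let $\mathbb E^M_\mu$ denote expectation over one episode of $\mu$ in $M$, and let $V^M_\mu$ be the expected total reward of that episode. Let $\mu^M$ be the optimal policy that backward induction returns for $M$, with a fixed rule for ties.

The true model $M^*$ is drawn from an arbitrary prior $f$ on the models of Section 2.1. An algorithm that plays $\mu_1,\dots,\mu_K$ has Bayesian regret
$$
\mathbb E[\mathrm{Regret}(K)]=\sum_{k=1}^K\mathbb E\big[V^{M^*}_{\mu^*}-V^{M^*}_{\mu_k}\big],\qquad \mu^*=\mu^{M^*}.
$$

We realise the interaction in the usual way (Lattimore & Szepesvári, 2020, Sec. 4.6). Given $M^*$, each context has its own independent sequence of i.i.d. observations, drawn in advance. Each use of the context reveals the next entry.

## 3 Simulation on Graphs

A simulation lemma bounds the difference in value between two models by a weighted sum of local errors. The weights are usually the visit counts in one of the models. The following version uses the smaller of the two counts, and also lets us cap one of them.

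**Lemma 3.1** (Two-sided simulation lemma). *For any models $M,M'$, any policy $\mu$ and any positive integers $b_c$,*
$$
V^{M'}_\mu-V^M_\mu\le H\sum_c\sqrt{X_c}\,\min\Big\{\mathbb E^{M'}_\mu[n(c)],\ \mathbb E^{M}_\mu[n(c)\wedge b_c]\Big\}\Big(\frac1{b_c}+\delta\big(\theta_c(M'),\theta_c(M)\big)\Big).
$$

The proof, in Appendix B, runs the two models side by side until they disagree or a cap is reached.

## 4 Posterior Sampling on Graphs

Section 4.1 recalls the algorithm, Section 4.2 states the regret bound, and Section 4.3 explains where the simplification comes from.

### 4.1 The algorithm

Let $D_k$ be the data collected before episode $k$. PSGRL uses fresh randomness to draw $M_k\sim f(\cdot\mid D_k)$. It then plays $\mu_k=\mu^{M_k}$ for one episode and records all atomic states, actions and rewards. Since $f(\cdot\mid D_k)$ is the conditional law of $M^*$,
$$
(D_k,M_k)\ \text{ and }\ (D_k,M^*)\ \text{ have the same distribution.} \tag{2}
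$$

### 4.2 Upper bound on the Bayesian regret

Let $q_c(M)=\mathbb E^M_{\mu^M}[n(c)]$ be the expected number of uses of $c$ when $M$ is played optimally. Let $\bar q_c=\mathbb E[q_c(M^*)]$ be its prior mean.

**Theorem 4.1.** *Let $M^*\sim f$ and $\ell=1+\lceil\log_2(mK)\rceil$. For every $K\ge1$, PSGRL satisfies*
$$
\begin{aligned}
\mathbb E[\mathrm{Regret}(K)]&\le 6\ell\,H\sum_c\sqrt{X_cK\bar q_c}\\
&\le 6\ell\left(\sum_{j=1}^{U_r}H\sqrt{XY_jm_r^jK}+\sum_{i=1}^{U_\tau}H\sqrt{(X\bar Y)^{d_i}m_\tau^iXK}\right).
\end{aligned}
$$

The second line is the $\tilde{\mathcal O}$ bound of Robert et al. (2025, Theorem 5.1), with the hidden factor made explicit. The first line shows in addition that contexts which the optimal policy rarely uses contribute little. The proof is in Appendix C.

Using fourth moments in the same proof gives the following refinement, proved in Appendix D.

**Proposition 4.2.** *If the noise is 1-sub-Gaussian, both bounds of Theorem 4.1 hold with $151$ in place of $6\ell$.*

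### 4.3 Simplification via two visit counts

Fix a context, and consider the episodes in which its number of past observations lies in $[b/2,b)$. Compare both models with the average of the first $b/2$ observations. This gives two errors, and Lemma 3.1 lets us choose a different weight for each.

We weight the error of the *sampled* model by $q_c(M_k)$. The weighted squared error then depends only on $(D_k,M_k)$, so (2) allows us to replace $M_k$ by $M^*$. Given $M^*$, the weight $q_c(M^*)$ is a constant and cannot be correlated with the noise.

We weight the error of the *true* model by the real, capped number of visits. These visits may be correlated with the noise, but they total at most $2b$ on every sample path.

In both cases, what remains is the variance of an average of a fixed number of i.i.d. observations. The usual simulation lemma does not permit the first step, because its weight involves $M_k$ and $M^*$ together. Substituting Chebyshev's inequality into the usual proof does not suffice either, since the union bound then costs a polynomial factor.

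## 5 Related work

The simplest earlier argument we know that gives this theorem for arbitrary priors is the confidence-set proof. It is due to Osband et al. (2013), and was extended to factored MDPs by Osband & Van Roy (2014) and to DAMDPs by Robert et al. (2025). We keep its first step, identity (2), which comes from Russo & Van Roy (2014). The remaining steps compare as follows.

| Task | Confidence-set proof | This proof |
|---|---|---|
| Reduce to local errors | Bellman telescoping with a martingale remainder, and an inequality for product kernels | One coupling |
| Bound an estimation error | A sub-Gaussian tail bound and the $L_1$ inequality of Weissman et al. (2003) | The variance of an average |
| Handle adaptivity | Confidence sets, a union bound over contexts and sample sizes, and a failure event | The choice of weights |
| Sum over episodes | A sum-of-widths bound, with a burn-in term absorbed afterwards | The same bound for each of $\ell$ phases |

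Lu & Van Roy (2019) analyse factored MDPs with information-theoretic confidence bounds, assuming Beta and Dirichlet priors. Goo & Hong (2026) prove minimax leading-order regret under arbitrary priors for tabular and linear-mixture MDPs. Their tabular rate is sharper than the one considered here, and their proof uses empirical-Bernstein confidence sets and a Bellman variance argument. They also place an empirical estimate between the two models, and use the fact that a model's own optimal value is deterministic given that model. We use the corresponding fact for visit counts.

For bandits, Bubeck & Liu (2013) apply this kind of conditioning to the optimal arm and obtain a bound without logarithms. The pairing of two weights by Cauchy–Schwarz resembles the information-ratio argument of Russo & Van Roy (2016). The sum $\sum_c\sqrt{\bar q_c}$ is an analogue of the Tsallis potential used by Lattimore & Szepesvári (2019).

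The individual tools are classical. The simulation lemma is due to Kearns & Singh (2002), and Lobel & Parr (2024) sharpen it by tracking the overlap of the two state distributions, an idea close to Lemma 3.1. Optimal couplings appear in the confidence-set analysis of posterior sampling by Tang et al. (2023). Dividing time by doublings of visit counts is familiar from Jaksch et al. (2010). To our knowledge, the new step is to use both visit counts together with (2), so that confidence sets are no longer needed.

## 6 Conclusion

The regret bound for PSGRL follows from a coupling and a variance computation. The graph enters only through the order in which contexts are used and the number of contexts and nodes in each class. We have not improved the worst-case polynomial dependence on $H$ or $X$. A natural next question is whether the same weighting can simplify variance-sensitive analyses such as that of Goo & Hong (2026).

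## References

- S. Bubeck and C.-Y. Liu. Prior-free and prior-dependent regret bounds for Thompson sampling. *NeurIPS*, 2013.
- T. Goo and K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.
- T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
- M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
- T. Lattimore and C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. *COLT*, 2019.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- D. Levin and Y. Peres. *Markov Chains and Mixing Times*, 2nd edition. AMS, 2017.
- S. Lobel and R. Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.
- X. Lu and B. Van Roy. Information-theoretic confidence bounds for reinforcement learning. *NeurIPS*, 2019.
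- I. Osband, D. Russo and B. Van Roy. (More) efficient reinforcement learning via posterior sampling. *NeurIPS*, 2013.
- I. Osband and B. Van Roy. Near-optimal reinforcement learning in factored MDPs. *NeurIPS*, 2014.
- A. Robert, A. A. Faisal and C. Pike-Burke. Posterior sampling for reinforcement learning on graphs. *TMLR*, 2025.
- D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 2014.
- D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- D. Tang, D. Ye, R. Jain, A. Nayyar and P. Nuzzo. Posterior sampling-based online learning for episodic POMDPs. arXiv:2310.10107, 2023.
- T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú and M. Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. HP Labs technical report, 2003.

## A Notation

| Symbol | Description |
|---|---|
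| $\theta_c(M)$, $X_c$ | Mean and dimension of an observation of context $c$. |
| $\delta$ | Euclidean distance truncated at 1. |
| $q_c(M)$, $\bar q_c$ | Expected uses of $c$ by $\mu^M$ in $M$, and its prior mean. |
| $n_k(c)$ | Number of uses of $c$ in episode $k$. |
| $b_k(c)$ | Phase of $c$ in episode $k$ (Appendix C). |
| $\mathbb E_k$ | Expectation given $(M^*,D_k,M_k)$. |

## B Proof of the two-sided simulation lemma

Recall that two distributions $p,p'$ on a finite set have a *maximal coupling*, under which the two draws differ with probability $\frac12\|p-p'\|_1$ (Levin & Peres, 2017, Prop. 4.7). Write $\delta_c=\delta(\theta_c(M'),\theta_c(M))$. For a transition context, this probability is at most $1\wedge\sqrt X\,\|\theta_c(M')-\theta_c(M)\|\le\sqrt X\,\delta_c$.

Run $\mu$ in $M$ and $M'$ from the same initial state, one use at a time. While the runs agree they use the same context, and we draw their transitions from a maximal coupling. *Halt* after the first use that either produces different states or is the $b_c$-th use of its context $c$. After a halt, finish the two episodes independently. Each run then has its correct law.

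Let $u(c)$ count the uses of $c$ up to and including the halt, or in the whole episode if there is no halt. These uses occur in both runs, and there are at most $b_c$ of them. Hence $\mathbb E[u(c)]$ is at most the minimum in the statement.

Summing the probability of a disagreement over the uses, and using $\mathbb P(u(c)=b_c)\le\mathbb E[u(c)]/b_c$, gives
$$
\mathbb P(\text{halt})\le\sum_{c\text{ transition}}\mathbb E[u(c)]\sqrt X\,\delta_c+\sum_c\frac{\mathbb E[u(c)]}{b_c}.
$$

If there is a halt, the total mean rewards of the two runs differ by at most $H$. Otherwise the runs have the same states and actions. The mean rewards of a layer then differ by at most $1\wedge\sum|\theta_c(M')-\theta_c(M)|\le\sum\delta_c$, where both sums run over the reward uses of that layer. Therefore
$$
V^{M'}_\mu-V^M_\mu\le H\,\mathbb P(\text{halt})+\sum_{c\text{ reward}}\mathbb E[u(c)]\,\delta_c\le H\sum_c\sqrt{X_c}\;\mathbb E[u(c)]\Big(\frac1{b_c}+\delta_c\Big).\qquad\square
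$$

## C Proof of Theorem 4.1

Define the *phase* $b_k(c)$ as the smallest of $1,2,4,\dots$ that exceeds the number of uses of $c$ before episode $k$. It is determined by $D_k$. That number of uses is less than $mK$, so only the first $\ell$ of these values can occur. Set
$$
w_k(c)=\min\big\{q_c(M_k),\ \mathbb E_k[n_k(c)\wedge b_k(c)]\big\}.
$$

By (2), $\mathbb E[V^{M^*}_{\mu^*}]=\mathbb E[V^{M_k}_{\mu_k}]$. Given $(M^*,D_k,M_k)$, episode $k$ is a run of $\mu_k$ in $M^*$. We apply Lemma 3.1 with $M=M^*$, $M'=M_k$, $\mu=\mu_k$ and caps $b_k(c)$, and group the terms by phase:
$$
\mathbb E[\mathrm{Regret}(K)]=\sum_{k=1}^K\mathbb E\big[V^{M_k}_{\mu_k}-V^{M^*}_{\mu_k}\big]\le H\sum_c\sqrt{X_c}\sum_bT(c,b), \tag{3}
$$
where
$$
T(c,b)=\mathbb E\sum_{k=1}^K\mathbf 1\{b_k(c)=b\}\,w_k(c)\Big(\frac1b+\delta\big(\theta_c(M_k),\theta_c(M^*)\big)\Big).
$$

### C.1 Analysis of one phase

**Lemma C.1.** *For every context $c$ and phase $b$, $T(c,b)\le6\sqrt{K\bar q_c}$.*

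*Proof.* Drop $c$ from the notation. Put $L=K\bar q$, $I_k=\mathbf 1\{b_k=b\}$ and $W_k=I_kw_k$. Fewer than $b$ uses precede the last episode of the phase, so
$$
\sum_kI_k\,(n_k\wedge b)\le2b. \tag{4}
$$

Let $\hat\theta$ be the average of the first $b/2$ entries in the observation sequence of $c$, with $\hat\theta=0$ if $b=1$. Let $e(M)=\delta(\hat\theta,\theta(M))$. By (1) and independence, or by $e\le1$ if $b=1$,
$$
\mathbb E[e(M^*)^2\mid M^*]\le2/b. \tag{5}
$$

When $I_k=1$, the entries defining $\hat\theta$ have already been observed. Thus $I_ke(M)^a$ is a function of $(D_k,M)$ for any $a\ge0$, where $e^0=1$. The first bound in the definition of $w_k$, followed by (2), gives
$$
\begin{aligned}
\mathbb E\sum_kW_k\,e(M_k)^a&\le\sum_k\mathbb E\big[I_k\,q(M_k)\,e(M_k)^a\big]\\
&=\sum_k\mathbb E\big[I_k\,q(M^*)\,e(M^*)^a\big]\le K\,\mathbb E\big[q(M^*)\,e(M^*)^a\big].
\end{aligned} \tag{6}
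$$
The second bound, followed by the tower rule and (4), gives
$$
\mathbb E\sum_kW_k\,e(M^*)^a\le\mathbb E\Big[e(M^*)^a\sum_kI_k\,(n_k\wedge b)\Big]\le2b\,\mathbb E\big[e(M^*)^a\big]. \tag{7}
$$

Taking $a=0$ shows that $\mathbb E\sum_kW_k\le L\wedge2b$. For $a=2$, conditioning on $M^*$ and using (5) bounds (6) by $2L/b$ and (7) by $4$. Cauchy–Schwarz with weights $W_k$ now yields
$$
\mathbb E\sum_kW_k\,e(M_k)\le\sqrt{2b\cdot\frac{2L}b}=2\sqrt L,\qquad
\mathbb E\sum_kW_k\,e(M^*)\le\sqrt{L\cdot4}=2\sqrt L.
$$
Also $\mathbb E\sum_kW_k/b\le\sqrt{2bL}/b\le2\sqrt L$. Since $\delta(\theta(M_k),\theta(M^*))\le e(M_k)+e(M^*)$, adding the three bounds proves the lemma. $\square$

### C.2 Upper bounding the regret

There are at most $\ell$ phases, so (3) and Lemma C.1 give the first inequality of the theorem.

The contexts of a class are used exactly once per node of that class in every episode. Hence $\bar q_c$ sums to $m_r^j$ over reward class $j$ and to $m_\tau^i$ over transition class $i$. By Cauchy–Schwarz,
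$$
\sum_{c\text{ in reward class }j}\sqrt{\bar q_c}\le\sqrt{XY_jm_r^j},\qquad
\sum_{c\text{ in transition class }i}\sqrt{\bar q_c}\le\sqrt{(X\bar Y)^{d_i}m_\tau^i}.
$$
Substituting $X_c=1$ and $X_c=X$ respectively gives the second inequality. $\square$

## D Proof of Proposition 4.2

Let $\zeta$ be an observation minus its mean, given $M^*$. For a transition, $\|\zeta\|^4\le4$. For a reward, $\mathbb E\exp(\pm\eta)\le\exp(1/2)$ gives $\mathbb E\eta^4\le24\,\mathbb E[\cosh\eta-1]<16$.

For $n$ independent copies of $\zeta$, expand the fourth power of the norm of their sum. Every term in which some index occurs exactly once has mean zero, so
$$
\mathbb E\|\zeta_1+\dots+\zeta_n\|^4\le n\,\mathbb E\|\zeta\|^4+3n(n-1)\big(\mathbb E\|\zeta\|^2\big)^2\le16n^2.
$$
In the notation of Lemma C.1, this gives $\mathbb E[e(M^*)^4\mid M^*]\le64/b^2$, which also holds for $b=1$.

Put $A=\min\{L,2b\}$ and $B=\max\{L,2b\}$. For $a=4$, both (6) and (7) are at most $64B/b^2$, while $\mathbb E\sum_kW_k\le A$. By Hölder's inequality, each of the two error terms in the proof of Lemma C.1 is at most
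$$
A^{3/4}\big(64B/b^2\big)^{1/4}=4\sqrt L\,(A/B)^{1/4}.
$$
The remaining term is at most $A/b$, which satisfies the same bound.

As $b$ runs over the powers of two, the ratio $A/B\le1$ halves with each step away from $2b=L$, in either direction. Hence
$$
\sum_bT(c,b)\le12\sqrt L\cdot\frac{2}{1-2^{-1/4}}\le151\sqrt L.
$$
Substituting this into (3) and summing over contexts as in Appendix C.2 completes the proof. $\square$
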